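# The Cost of Translating between Undirected Graphs and Directed Acyclic Graphs: Two Gap Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

The independencies of an undirected graph (UG) can be represented as a union of the independencies of directed acyclic graphs (DAG's), and conversely. Ur and Paz showed that either translation may need exponentially many graphs. We determine when this happens. In a class of UG's closed under conditioning and marginalization, $n^{O(\log n)}$ DAG's suffice for every member with $n$ vertices, unless the class contains one of four explicit families, in which case some members need $2^{\lfloor n/4\rfloor}$. The bound $n^{O(\log n)}$ is best possible, by a reduction from the Alon–Saks–Seymour problem. The opposite direction has no such intermediate level: in a class of DAG's closed under vertex deletion, either polynomially many UG's suffice or some members need $2^{\lfloor n/3\rfloor}-1$. Both results follow from bounds, valid for every individual graph, in terms of the order of its largest obstruction.

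## 1 Introduction

UG's and DAG's are the two standard ways of storing statements of the form "$X$ is independent of $Y$ given $Z$" (see Pearl [12], chapter 3). A single graph of one kind has the same statements as a single graph of the other kind only in the chordal case. Ur and Paz [13] therefore considered sets of graphs, where a statement is stored if some member of the set stores it. They exhibited a UG that needs exponentially many DAG's and a DAG that needs exponentially many UG's. From these two examples they drew a heuristic: UG's should be preferred when there are many "crossing" statements, and DAG's when there are many "common influences".

The purpose of this paper is to pass from the two examples to a classification. We define a crossing parameter for UG's and a common influence parameter for DAG's. We show that each determines the logarithm of the cost of translation, up to a polynomial in the parameter and in $\log n$. Thus there is no other cause of a large cost.

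The two directions turn out to differ. A DAG whose parameter is bounded has a polynomial translation. A UG whose parameter is bounded has a quasi-polynomial translation, and there are UG's with parameter 1 for which nothing better exists. The proofs borrow from work on minimal separators [5, 6] and on communication complexity [2, 11, 14]; Remark 4.3 gives the details.

## 2 Preliminaries and Basic Definitions

### 2.1 Graphs

Graphs are finite, $n$ is the number of vertices, and logarithms are binary. For a vertex set $A$, $N(A)$ is the set of vertices outside $A$ with a neighbor in $A$, and $N[A]=A\cup N(A)$. A vertex *touches* an edge if it is one of its ends or is adjacent to one of them. A set touches an edge if one of its vertices does.

A *hole* is an induced cycle of length at least four, and a graph is *chordal* if it has no hole. A *completion* of $G$ is a chordal graph obtained by adding edges to $G$. A nonempty set $S$ is a *minimal separator* if $G-S$ has two components $A,B$ with $N(A)=N(B)=S$. Such components are called *full*.

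We shall use the following observation.

**(H)** Let $uv$ be an edge, and suppose that some other path from $u$ to $v$ contains no common neighbor of $u$ and $v$. Then $uv$ lies on a hole that uses only vertices of this path.

Indeed, among the paths from $u$ to $v$ on these vertices, other than the edge itself, a shortest one closes a hole with $uv$.

### 2.2 Representation by UG's and by DAG's

A *triplet* $(X,Z,Y)$ consists of disjoint vertex sets, with $X$ and $Y$ nonempty. A UG *represents* it if every path from $X$ to $Y$ meets $Z$. A DAG represents it if $Z$ d-separates $X$ from $Y$.

A vertex set of a DAG is *ancestral* if it contains the parents of its members. Its *moral graph* is the UG on this set in which two vertices are adjacent if they are joined by an arc or have a common child in the set. We use two known facts.

1. A DAG represents a triplet iff the moral graph of the smallest ancestral set containing the triplet does [10]. Hence the moral graph of any ancestral set represents only triplets of the DAG.
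2. Every chordal UG represents the same triplets as some DAG [9, 12].

### 2.3 Representation by Sets of Graphs

A nonempty set $K$ of graphs, each over a subset of the vertices of $G$, *represents* $G$ if the triplets of $G$ are exactly those represented in at least one member of $K$. For a UG $G$, let $\mathrm{dag}(G)$ be the least number of DAG's representing $G$. For a DAG $D$, let $\mathrm{ug}(D)$ be the least number of UG's representing $D$.

**Lemma 1:** $\mathrm{dag}(G)$ is the least size of a nonempty set of completions of $G$ that represents $G$.

**Proof:** One inequality follows from fact 2. For the other, let $K$ be a set of DAG's representing $G$. Every triplet of $G$ extends, by enlarging $X$ and $Y$, to a triplet of $G$ that involves all the vertices. It therefore suffices to replace each $D\in K$ over all the vertices by a completion that represents the triplets of $D$ of this kind.

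Let $v_1,\dots,v_n$ be an ordering that agrees with the arcs of $D$. For $i<j$, join $v_i$ and $v_j$ in $H$ if $G$ has a path between them whose inner vertices all come after $v_j$. The earlier neighbors of each vertex of $H$ are pairwise adjacent, so $H$ is a completion of $G$.

If $v_i$ is not a parent of $v_j$, then $D$ represents $(v_j,\{v_1,\dots,v_{j-1}\}-v_i,v_i)$. So does $G$, and hence $v_iv_j$ is not an edge of $H$. Thus every edge of $H$ is an arc of $D$. If $(X,Z,Y)$ is a triplet of $D$ involving all the vertices, then no arc joins $X$ and $Y$, so $H$ represents it. □

### 2.4 Conditioning and Marginalization

Let $v$ be a vertex of a UG $G$.

- *Conditioning* on $v$ is deleting it. The result represents $(X,Z,Y)$ iff $G$ represents $(X,Z\cup\{v\},Y)$.
- *Marginalizing* $v$ is making $N(v)$ a clique and then deleting $v$. The result represents exactly the triplets of $G$ that do not mention $v$.

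A graph obtained by a sequence of these operations is a *reduction* of $G$. If one set is deleted and another set $M$ is then marginalized, two remaining vertices are adjacent iff $G$ has a path between them whose inner vertices all lie in $M$. A class of UG's is *closed* if it contains every graph isomorphic to a reduction of one of its members.

**Lemma 2:** Let $G'$ be a reduction of $G$. The vertices of every hole of $G'$ lie on a hole of $G$, and $\mathrm{dag}(G')\le\mathrm{dag}(G)$.

**Proof:** The first statement is clear for deletion. After marginalizing $v$, a hole that uses a new edge $ab$ has no other vertex in the clique $N(v)$. Replacing $ab$ by $a,v,b$ gives a hole of the previous graph. In particular, reductions of chordal graphs are chordal. Applying the same operations to the completions of Lemma 1 now gives the second statement. □

## 3 The Cost of Translation between UG's and DAG's

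We first treat the translation of a UG. Section 3.1 defines the parameter $\kappa(G)$. Sections 3.2 and 3.3 contain the main work and prove, for an absolute constant $C$, that

$$2^{\kappa(G)}\le \mathrm{dag}(G)\le n^{C\kappa(G)^8\log n}.$$

Section 3.4 shows that the factor $\log n$ is needed. Section 3.5 treats the translation of a DAG.

### 3.1 The UG's $W_0(k),\dots,W_3(k)$

**Definition:** A *$k$-crossing* is a UG with $2k$ *left* vertices $a_i,b_i$ and $2k$ *right* vertices $c_i,d_i$, $1\le i\le k$, such that:

1. $a_ib_i$ and $c_id_i$ are edges for all $i$;
2. the edges between the two sides are exactly the edges $a_ic_i$ and $b_id_i$.

Further edges within either side are allowed. The hole $a_i,b_i,d_i,c_i$ is the $i$-th *square*. Let $\kappa(G)$ be the largest $k$ such that some reduction of $G$ is a $k$-crossing, or 0 if there is none.

Clearly $\kappa$ does not increase under reductions. Four $k$-crossings have a special role:

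- $W_0(k)$ has no further edges. It is the example of [13].
- $W_1(k)$ is $W_0(k)$ with $a_1,\dots,a_k$ made into a clique.
- $W_2(k)$ is $W_0(k)$ with the left side made into a clique.
- $W_3(k)$ is $W_0(k)$ with each of the two sides made into a clique.

The next lemma adapts the lower bound of [13].

**Lemma 3:** $\mathrm{dag}(G)\ge2^{\kappa(G)}$.

**Proof:** By Lemma 2 we may assume that $G$ is a $k$-crossing. For $T\subseteq\{1,\dots,k\}$ let

$$X_T=\{a_i:i\in T\}\cup\{b_i:i\notin T\},\qquad Y_T=\{d_i:i\in T\}\cup\{c_i:i\notin T\}.$$

No edge joins these sets, so the remaining vertices separate them. If $T$ and $T'$ differ at $i$, a completion representing both triplets would contain neither diagonal of the $i$-th square. This is impossible, and Lemma 1 applies. □

**Lemma 4:** Each of the following implies $\kappa(G)\ge k$.

(a) There are connected sets $P_1,\dots,P_k,Q_1,\dots,Q_k$ with $\bigcup P_i$ disjoint from $\bigcup Q_i$, such that no edge joins $P_i$ to $Q_j$ for $i\ne j$, and exactly two edges, with four distinct ends, join $P_i$ to $Q_i$.

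(b) There are holes $h_1,\dots,h_k$ and edges $e_i$ of $h_i$ such that $h_j$ does not touch $e_i$ for $i\ne j$.

**Proof:** (a) Call the two edges $a_ic_i$ and $b_id_i$, with $a_i,b_i\in P_i$. These two vertices have neighbors in $Q_i$, so they lie in no other $P_j$. Likewise $c_i,d_i$ lie in no other $Q_j$. Delete the vertices outside all the given sets, and marginalize all the others except the $4k$ ends. Connectedness supplies the edges $a_ib_i$ and $c_id_i$. Every path between the two sides uses one of the $2k$ given edges, so no other edge between the sides is created.

(b) Apply (a), with $P_i$ the ends of $e_i$ and $Q_i$ the rest of $h_i$. □

In particular, $\kappa(G)=0$ iff $G$ is chordal.

**Lemma 5:** For every $k$ there is a $k'$ such that every $k'$-crossing has one of $W_0(k),\dots,W_3(k)$ as a reduction.

**Proof:** By Ramsey's theorem we can delete all but $r=2k+2$ squares, so that the pattern of edges between squares $i$ and $j$ is the same for all $i<j$. Call a side *linked* if it contains an edge between different squares. If neither side is linked, we have $W_0(r)$.

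Suppose that exactly one side is linked, say the left. Delete $c_1,d_1,c_r,d_r$ and marginalize the connected set $\{a_1,b_1,a_r,b_r\}$. For $1<j<r$, a vertex of square $j$ has a neighbor in this set iff it has a neighbor outside its own square. The vertices with this property are all the $a_j$, or all the $b_j$, or both, and they become a clique. The result is isomorphic to $W_1(2k)$ or $W_2(2k)$.

Suppose that both sides are linked. Delete $c_1,d_1,a_2,b_2$. For each $j\ge3$, choose $y_j\in\{c_j,d_j\}$ with a neighbor in $\{c_2,d_2\}$, and delete the other right vertex of square $j$. Let $x_j$ be the left neighbor of $y_j$. The edges $x_jy_j$ are now the only edges between the sides. Marginalize everything except their ends. The $y_j$ become a clique through $\{c_2,d_2\}$. The $x_j$ become a clique through $\{a_1,b_1\}$, since this set has an edge to each $\{a_j,b_j\}$. The result is $W_3(k)$. □

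### 3.2 Separators and Completions

In this section and the next, fix $k\ge1$ and put $\tau=4(2k+1)^2$.

**Lemma 6:** Let $\kappa(G)\le k$, let $S$ be a minimal separator, and let $A$ be a full component of $G-S$. Then $S\subseteq N(A_0)$ for some $A_0\subseteq A$ with $|A_0|\le\tau$. Consequently $G$ has at most $n^{2\tau}$ minimal separators.

**Proof:** Let $B$ be another full component. Let $A'\subseteq A$ be a minimal connected set with $S\subseteq N(A')$. We may assume $|A'|\ge2$. Take a breadth-first spanning tree of $A'$, and call its childless vertices leaves. By minimality, each leaf $\ell$ is the only neighbor in $A'$ of some $s_\ell\in S$.

Suppose there are at least $2k+2$ leaves, and form $k+1$ disjoint pairs of them. For the $i$-th pair $\ell,\ell'$, let $P_i$ consist of $\ell,\ell'$ and all the non-leaves, and let $Q_i=B\cup\{s_\ell,s_{\ell'}\}$. Lemma 4(a) gives $\kappa(G)>k$, a contradiction. Thus $A'$ is the union of at most $2k+1$ paths from the root to the leaves, and these paths are induced.

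Let $\pi$ be one of them. Choose a minimal set of edges $f_1,\dots,f_m$ of $\pi$, listed in order, such that every vertex of $S$ with a neighbor on $\pi$ touches one of them. By minimality, for each $j$ some $s_j\in S$ touches $f_j$ and none of the other chosen edges.

Let $1<j<m$. From the first end of $f_j$, go back along $\pi$ to a neighbor of $s_{j-1}$ on $f_{j-1}$. Continue to $s_{j-1}$, through $B$ to $s_{j+1}$, and then to a neighbor of $s_{j+1}$ on $f_{j+1}$. Return along $\pi$ to the second end of $f_j$. This path contains no common neighbor of the ends of $f_j$, so (H) gives a hole $h_j$ through $f_j$ on its vertices.

The hole $h_j$ does not touch $f_{j'}$ when $|j-j'|\ge4$. If $m\ge4k+3$, then Lemma 4(b), applied to $j=2,6,\dots,4k+2$, gives $\kappa(G)>k$. Hence $m\le4k+2$. The ends of the chosen edges on all the paths form a set $A_0$ of size at most $(2k+1)(8k+4)=\tau$.

Finally, choose $B_0\subseteq B$ in the same way. Then $S=N(A_0)\cap N(B_0)$, which gives the count. □

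**Lemma 7:** Let $\kappa(G)\le k$, let $E$ be a set of at most $m$ edges, and let $t$ be a power of 2. There is a set $\Omega$ of at most $2t(\tau+1)$ vertices such that each component of $G-N[\Omega]$ contains at most $m/t$ edges of $E$.

**Proof:** First let $J$ be a connected induced subgraph containing at most $2\mu$ edges of $E$. Call a set *big* if it contains more than $\mu$ edges of $E$. We find at most $\tau+1$ vertices of $J$ whose closed neighborhood leaves no big component in $J$. Neighborhoods in this paragraph and the next are taken in $J$.

If no single vertex does this, take a maximal connected set $A$ such that $J-N[A]$ has a big component $B$. The set $S=N(B)$ is nonempty and lies in $N(A)$, so it is a minimal separator of $J$. Take the set $A_0$ given by Lemma 6, together with any $s\in S$. A big connected set avoiding $N[A_0\cup\{s\}]$ must meet $B$, since there are no two disjoint big sets. It avoids $S$, so it lies in $B$. It therefore avoids $N[A\cup\{s\}]$, contrary to the maximality of $A$.

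Now start with $\Omega=\emptyset$. For $j=1,\dots,\log t$, apply the above with $\mu=m/2^j$ to every big component of $G-N[\Omega]$, and add the vertices found to $\Omega$. There are fewer than $2^j$ big components at stage $j$, hence fewer than $2t$ applications in all. □

**Lemma 8:** Let $G$ be any UG, and let $F$ be a vertex set containing an end of every edge that lies on a hole. Then $G$ has a completion in which every new edge has both ends in $F$.

**Proof:** We use induction on the number of non-edges, and may assume that $G$ has a hole. Among the vertices lying on holes choose one, $u$, outside $F$ if possible. Let $B$ be the component of $G-N[u]$ that meets a given hole through $u$. Then $S=N(B)\subseteq N(u)$ is not a clique.

Any two nonadjacent vertices $s,s'\in S$ lie on a hole formed by $u$ and a shortest path through $B$. If $s\notin F$, then $u\notin F$ by the choice of $u$, and the edge $us$ violates the hypothesis. So $s\in F$, and likewise $s'\in F$.

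Make $S$ a clique, obtaining $G'$. A hole of $G'$ that uses a new edge $ss'$ has all its other vertices in one component of $G-S$. If this component is $B$, replace $ss'$ by $s,u,s'$. Otherwise replace $ss'$ by a shortest path through $B$. In both cases we get a hole of $G$ containing all the other edges of the given hole. Hence $G'$ satisfies the hypothesis, and induction applies. □

### 3.3 Construction of the Set of DAG's

Let $G$ have vertex set $V$, with $n\ge2$ and $\kappa(G)\le k$. A completion *respects* a set $Z$ if none of its edges joins different components of $G-Z$. It then represents every triplet of $G$ whose middle part is $Z$. We shall construct a small set of completions such that every $Z$ is respected by one of them. The construction is a branching process that records partial information about $Z$.

**Definitions:**

1. A *state* is a pair $(R,F)$ with $R\subseteq F\subseteq V$.
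2. A set $Z$ *fits* the state if $R\subseteq Z$ and, for every component $J$ of $G-R$, the set $(F\cap J)-Z$ is contained in one component of $G-Z$ (or is empty).
3. An edge is *open* if it lies on a hole of $G-R$ and has no end in $F$.

Every $Z$ fits $(\emptyset,\emptyset)$. Enlarging $R$ and $F$ never creates an open edge.

**Lemma 9:** If a state has no open edge, there is one completion that respects every $Z$ fitting the state.

**Proof:** Complete each component $J$ of $G-R$ by Lemma 8, adding edges only inside $F\cap J$. Join each vertex of $R$ to all other vertices. The result is chordal. If a new edge has both ends outside a fitting set $Z$, they lie in the same set $(F\cap J)-Z$, hence in one component of $G-Z$. □

Call $S$ a *cut* for $R$ if it is empty or is a minimal separator of $G-R$. By Lemma 6 there are at most $\Lambda=n^{2\tau}+1$ cuts for each $R$. Suppose that $Z$ fits $(R,F)$. We use three operations on states.

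**(O1)** If $T\subseteq Z$, then $Z$ fits $(R\cup T,F\cup T)$.

**(O2)** If $u,u'$ lie in different components of $G-Z$, there is a cut $S\subseteq Z$ such that $u,u'$ lie in different components of $G-(R\cup S)$. By (O1), $Z$ fits $(R\cup S,F\cup S)$.

**(O3)** If $U-Z$ is empty or is contained in one component of $G-Z$, there is a cut $S$ such that $Z$ fits $(R\cup S,F\cup S\cup U)$.

(O1) is immediate. For (O2), take an inclusion-minimal subset of $Z-R$ that separates $u$ from $u'$ in $G-R$. For (O3), take $S=\emptyset$ if $U\subseteq Z$. Otherwise let $A$ be the component of $G-Z$ containing $U-Z$, and let $J$ be the component of $G-R$ containing $A$. If $(F\cap J)-Z\subseteq A$, take $S=\emptyset$ again. If not, this set lies in another component $B$ of $G-Z$, and we apply (O2) to a vertex of $A$ and a vertex of $B$.

Let $t$ be the least power of 2 with $t\ge32k$, and put

$$\omega=2t(\tau+1),\qquad \varepsilon=\frac1{4\omega}.$$

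**Lemma 10:** Let $(R,F)$ have $m\ge1$ open edges. There are two lists of states:

(i) at most $n\Lambda$ states, each with at most $(1-\varepsilon)m$ open edges;

(ii) at most $(2\Lambda)^{\omega^2}$ states, each with at most $m/2$ open edges;

such that every $Z$ fitting $(R,F)$ fits a state on one of the lists.

**Proof:** For each fitting $Z$ we produce a new state, and we count the states that can arise. Call a vertex of $G-R$ *heavy* if it touches at least $\varepsilon m$ open edges.

Suppose that some heavy vertex $w$ is not in $Z$. Apply (O3) with $U=N[w]$. No edge touched by $w$ remains open. The new state is determined by $w$ and a cut, and these states form list (i).

From now on, all heavy vertices lie in $Z$. Add them to $R$ and $F$ by (O1), obtaining $(R_1,F_1)$. Put $G_1=G-R_1$, and let $E$ be the set of edges still open. Every vertex of $G_1$ touches fewer than $\varepsilon m$ edges of $E$. The objects defined in Steps 1 and 2 are fixed independently of $Z$, and neighborhoods there are taken in $G_1$.

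*Step 1. Local edges.* Choose $\Omega$ for $G_1$ and $E$ by Lemma 7. Call the components of $G_1-N[\Omega]$ *cells*. The set $\Omega$ touches at most $\omega\varepsilon m=m/4$ edges of $E$. Let $E'$ consist of the other edges of $E$. Each edge of $E'$ lies inside a cell, and no other cell touches it.

An edge of $E'$ is *local* if it lies on a hole of $G_1$ contained in the union of at most two cells and at most six further vertices. The other edges of $E'$ are *remote*. Choose one such hole for each local edge. This hole touches at most

$$d=\frac{2m}{t}+6\varepsilon m\le\frac{m}{8k}$$

edges of $E'$, including the edge for which it was chosen.

Say that two local edges conflict if the hole chosen for one touches the other. Suppose there are $\ell\ge1$ local edges. The conflict graph has average degree at most $2d-2$, so by Turán's theorem it has an independent set of size at least $\ell/(2d)$. By Lemma 4(b), this size is at most $k$. Hence there are at most $2dk\le m/4$ local edges.

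*Step 2. Remote edges.* For $p,q\in\Omega$, possibly equal, a *$(p,q)$-link* is a path of $G_1$ from $N(p)$ to $N(q)$ whose set of inner vertices is nonempty and lies in a cell. A remote edge $uv$ has *type* $(p,q)$ if it lies on a $(p,q)$-link that contains no common neighbor of $u$ and $v$. An edge may have several types. Let $U_{pq}$ be the set of ends of the remote edges of type $(p,q)$. We need two facts.

(A) *If a hole of $G_1$ passes through a remote edge $e$, it contains a $(p,q)$-link for some type $(p,q)$ of $e$.*

The hole has at least two vertices in $N[\Omega]$, since otherwise $e$ would be local. Follow it from $e$ in both directions, up to the first vertices $a,b\in N[\Omega]$. These are distinct. Each has a neighbor in a cell, so neither is in $\Omega$. Thus $a\in N(p)$ and $b\in N(q)$ for some $p,q\in\Omega$. The path traced is a link. Being part of a hole, it contains no common neighbor of the ends of $e$.

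(B) *If $u\in U_{pq}$, then every $(p,q)$-link meets $N[u]$.*

Let $uv$ be a remote edge of type $(p,q)$, and let $\lambda$ be a link witnessing this. Suppose that a $(p,q)$-link $\lambda'$ avoids $N[u]$. From one end of the edge $uv$, walk along $\lambda$ and on to $p$, then along $\lambda'$ and on to $q$, and then along $\lambda$ to the other end. This walk does not use the edge $uv$. It contains no common neighbor of $u$ and $v$, by the choice of $\lambda$ and $\lambda'$ and because $\Omega$ does not touch $uv$. By (H), $uv$ lies on a hole made of vertices of the walk. These vertices lie in two cells, apart from $p$, $q$ and the ends of the two links. So $uv$ is local, a contradiction.

*Step 3. Closing the remote edges.* Start from $(R_1,F_1)$ and process the pairs $(p,q)\in\Omega\times\Omega$ in a fixed order, as follows.

- If $U_{pq}-Z$ is empty or lies in one component of $G-Z$, apply (O3) with $U=U_{pq}$. No remote edge of type $(p,q)$ is open afterwards.
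- Otherwise choose $u,u'\in U_{pq}$ in different components of $G-Z$, and apply (O2). By (B), every $(p,q)$-link forms a connected set together with $u$ and $u'$. Since $u,u'\notin Z$, every such link meets the new set $R$.

Let $(R_2,F_2)$ be the final state, which $Z$ fits. Suppose that a remote edge $e$ is still open. It lies on a hole of $G-R_2$. By (A), this hole contains a $(p,q)$-link for some type $(p,q)$ of $e$. The link avoids $R_2$, so the first alternative was used for $(p,q)$. But then $e$ is not open, a contradiction.

Only local edges and edges touched by $\Omega$ can remain open, at most $m/2$ in all. The final state is determined by specifying, for each pair, the alternative and the cut that were used. These states form list (ii). □

**Theorem 11:** There is an absolute constant $C$ such that every UG $G$ with $n$ vertices satisfies

$$2^{\kappa(G)}\le\mathrm{dag}(G)\le n^{C\kappa(G)^8\log n}.$$

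**Proof:** The lower bound is Lemma 3. If $\kappa(G)=0$, then $G$ is chordal and $\mathrm{dag}(G)=1$. Otherwise let $k=\kappa(G)$. Starting from $(\emptyset,\emptyset)$, apply Lemma 10 repeatedly until no open edges remain. Every $Z$ fits a leaf of the resulting tree. By Lemmas 9 and 1, $\mathrm{dag}(G)$ is at most the number of leaves.

Initially there are at most $n^2$ open edges. A branch therefore has at most $r_1=1+2\varepsilon^{-1}\ln n$ steps of kind (i), and at most $r_2=1+2\log n$ steps of kind (ii). A leaf is determined by the sequence of kinds and the choice made at each step. The number of leaves is thus at most

$$2^{r_1+r_2+1}\,(n\Lambda)^{r_1}\,(2\Lambda)^{\omega^2r_2}.$$

We have $\log\Lambda=O(k^2\log n)$, and both $\omega$ and $\varepsilon^{-1}$ are $O(k^3)$. So the logarithm of this number is $O(k^8\log^2n)$. □

**Corollary 12:** Let $\mathcal C$ be a closed class of UG's. Exactly one of the following holds.

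(a) For some $j\in\{0,1,2,3\}$, $\mathcal C$ contains $W_j(k)$ for all $k$. Then for every $n\ge4$ some member with at most $n$ vertices needs at least $2^{\lfloor n/4\rfloor}$ DAG's.

(b) There is a constant $c$ such that every member with $n$ vertices is represented by at most $n^{c\log n}$ DAG's.

**Proof:** The bound in (a) follows from Lemma 3, and it excludes (b). Suppose that (a) fails. Since $W_j(k)$ is a reduction of $W_j(k+1)$, there is a $k$ such that $\mathcal C$ contains none of $W_0(k),\dots,W_3(k)$. By Lemma 5, $\kappa$ is bounded on $\mathcal C$, and Theorem 11 gives (b). □

### 3.4 The UG's $G(\Gamma)$

We now show that (b) cannot be improved. Let $\Gamma$ be a graph without isolated vertices whose edge set is partitioned into $m\ge1$ complete bipartite graphs, the $i$-th with sides $L_i,L_i'$. Define $G(\Gamma)$, on $4m$ vertices, by adding edges to $W_2(m)$. For all $i\ne j$:

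- join $a_i$ to both $c_j$ and $d_j$ if $L_i$ is disjoint from $L_j\cup L_j'$;
- join $b_i$ to both $c_j$ and $d_j$ if $L_i'$ is disjoint from $L_j\cup L_j'$.

**Lemma 13:** $\kappa(G(\Gamma))=1$, and $\mathrm{dag}(G(\Gamma))$ is at least the chromatic number $\chi(\Gamma)$.

**Proof:** The left side is a clique and the right side induces a matching. A hole therefore consists of an edge $c_jd_j$ and two left vertices, each adjacent to exactly one end of this edge. Only $a_j$ and $b_j$ qualify. So the holes are exactly the $m$ squares.

Let $i\ne j$, and consider the $2\times2$ table of intersections of $L_i,L_i'$ with $L_j,L_j'$. If both entries of one of its diagonals were nonempty, the two bipartite graphs would share an edge. So each diagonal has an empty entry, and these two entries form a row or a column. This means that one of $a_i,b_i,a_j,b_j$ is adjacent to all four vertices of the other square.

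Suppose that a reduction is a 2-crossing. By Lemma 2, its squares are two of the squares of $G(\Gamma)$, and the edges between them survive in the reduction. But in a 2-crossing a vertex has at most two neighbors in the other square. Hence $\kappa(G(\Gamma))=1$.

For a vertex $w$ of $\Gamma$, let

$$X_w=\{a_i:w\in L_i\}\cup\{b_i:w\in L_i'\},\qquad Y_w=\{d_i:w\in L_i\}\cup\{c_i:w\in L_i'\}.$$

No edge joins these sets. Within one square they meet only in opposite corners, and between different squares the vertex $w$ violates the disjointness needed for an edge. So $X_w$, $Y_w$ and the remaining vertices form a triplet of $G(\Gamma)$.

Take a smallest set of completions as in Lemma 1, and color $w$ by a member that represents its triplet. If $w$ and $w'$ are adjacent, say $w\in L_i$ and $w'\in L_i'$, then the first triplet forbids the edge $a_id_i$ and the second forbids $b_ic_i$. No completion omits both, so the coloring is proper. □

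The Alon–Saks–Seymour problem asks how large $\chi(\Gamma)$ can be in terms of $m$. Pabbaraju [11, Theorem 3] proved that there are graphs $\Gamma$, for arbitrarily large $m$, with $\chi(\Gamma)\ge\exp(\Omega(\log^2m))$. Balodis et al. [2] had obtained this up to a factor polynomial in $\log\log m$ in the exponent.

**Corollary 14:** There is a constant $c>0$ such that, for infinitely many $n$, some UG with $n$ vertices and $\kappa=1$ needs at least $n^{c\log n}$ DAG's. The closed class of UG's with $\kappa\le1$ therefore attains the bound of Corollary 12(b), up to the constant.

### 3.5 DAG's with Common Influences

For disjoint vertex sets $X,Y$ of a DAG $D$, a *common child* is a vertex with a parent in $X$ and a parent in $Y$. Let $\Delta(X,Y)$ consist of the common children and their descendants. Its complement is ancestral.

**Definition:** A *system of $k$ common influences* consists of disjoint sets $X=\{x_1,\dots,x_k\}$ and $Y$, together with vertices $w_1,\dots,w_k$, such that:

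1. no arc joins $X$ and $Y$, and $\Delta(X,Y)$ is disjoint from $X\cup Y$;
2. $w_i$ is a child of $x_i$ and of some $y_i\in Y$;
3. $w_i\notin\Delta(X-x_i,Y)$.

Let $\gamma(D)$ be the largest such $k$, or 0 if there is no system.

**Theorem 15:** Every DAG $D$ with $n$ vertices satisfies

$$2^{\gamma(D)}-1\le\mathrm{ug}(D)\le(n+1)^{2\gamma(D)}.$$

**Proof:** For the lower bound, take a system of $\gamma(D)$ common influences. For each nonempty $T\subseteq X$, let $Z_T$ be the set of vertices outside $T\cup Y\cup\Delta(T,Y)$. The moral graph of the complement of $\Delta(T,Y)$ has no edge between $T$ and $Y$. So $D$ represents $(T,Z_T,Y)$.

Suppose that one UG in a set representing $D$ represents the triplets of both $T$ and $T'$, where $x_i\in T-T'$. The vertex $w_i$ occurs in the triplet of $T'$, so it is a vertex of this UG. It does not occur in the triplet of $T$. Since enlarging a cutset preserves separation, the UG represents $(T,Z_T\cup\{w_i\},Y)$. But $D$ does not, because of the path $x_i\to w_i\leftarrow y_i$. So the $2^{\gamma(D)}-1$ triplets need different UG's.

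For the upper bound, let $(X,Z,Y)$ be any triplet of $D$. Consider the ancestral sets $A$ that have a partition into $X^*\supseteq X$, $Z$ and $Y^*\supseteq Y$, with no edge between $X^*$ and $Y^*$ in the moral graph of $A$. One exists by fact 1. Choose a largest one. Its moral graph represents $(X,Z,Y)$.

We claim that the complement of $A$ is $\Delta(X^*,Y^*)$. No common child lies in $A$, and since $A$ is ancestral, no descendant of one does. Conversely, a vertex outside $A$ is equal to, or descends from, a vertex $v\notin A$ whose parents all lie in $A$. If $v$ had no parent in $Y^*$, it could be added to $X^*$, and symmetrically. By the maximality of $A$, $v$ is a common child. This proves the claim.

Choose an inclusion-minimal pair $X'\subseteq X^*$, $Y'\subseteq Y^*$ with $\Delta(X',Y')=\Delta(X^*,Y^*)$. This pair satisfies condition 1. By minimality, for each $x\in X'$ some common child of $X'$ and $Y'$ lies outside $\Delta(X'-x,Y')$, and it must be a child of $x$. Hence $|X'|\le\gamma(D)$, and symmetrically $|Y'|\le\gamma(D)$.

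Thus at most $(n+1)^{2\gamma(D)}$ ancestral sets arise. By fact 1, their moral graphs represent $D$. □

**Corollary 16:** Let $\mathcal C$ be a class of DAG's closed under vertex deletion. Either every member with $n$ vertices is represented by $n^{O(1)}$ UG's, or for every $n\ge3$ some member with at most $n$ vertices needs at least $2^{\lfloor n/3\rfloor}-1$ UG's.

**Proof:** If $\gamma$ is bounded on $\mathcal C$, use the upper bound of Theorem 15. Otherwise put $k=\lfloor n/3\rfloor$ and take a member with a system of at least $k$ common influences. Keep only the vertices $x_i,y_i,w_i$ with $i\le k$. They still form a system, since deleting vertices creates no new descendants. Now use the lower bound. □

## 4 Remarks

**Remark 4.1** Theorems 11 and 15 need no closure assumption, and they give a precise form to the heuristic of [13, Remark 4.1]. A sequence of UG's has translations of size $2^{(\log n)^{O(1)}}$ iff $\kappa=(\log n)^{O(1)}$ along the sequence. The same holds for DAG's and $\gamma$. We have not optimized the exponent 8 in Theorem 11, and we do not know whether it can be replaced by 1.

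**Remark 4.2** None of the four families in Corollary 12 can be omitted. For $j\le2$, the only holes of $W_j(k)$ are its squares, and marginalizing other vertices adds no edge between two of them. So the only 2-crossing among its reductions is $W_j(2)$. The four graphs $W_j(2)$ are distinct, having 8, 9, 12 and 16 edges. Every reduction of $W_3(k)$ is covered by two cliques, which is false of $W_j(3)$ for $j\le2$.

**Remark 4.3** Several ingredients have precedents.

- The lower bounds in Lemma 3 and Theorem 15 follow the counting method of [13].
- Lemma 1 rests on the known chordality of minimal directed I-maps of a UG [9].
- Crossings are related to the "creatures" studied in [5, 6], and the private-neighbor argument in Lemma 6 is in the style of those papers. For fixed $k$, a polynomial bound on the number of minimal separators also follows from [5]. That bound alone does not control $\mathrm{dag}(G)$: the graphs of Corollary 14 have polynomially many minimal separators.
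- Lemma 7 is a variant of the path argument of Gyárfás [8]. See [4] for recent results on such separators.
- The saturation step in Lemma 8 is the one used for minimal triangulation in [3].
- Branching on a heavy vertex is familiar from Yannakakis [14] and from [7]. Steps 2 and 3 of Lemma 10 handle the long holes, on which such branching need not make progress.
- A gap between quasi-polynomial and exponential growth, shown to be nearly tight through the Alon–Saks–Seymour problem, occurs for partial concept classes in [1]. This suggested Section 3.4.

## References

[1] N. Alon, S. Hanneke, R. Holzman and S. Moran, A theory of PAC learnability of partial concept classes, Proc. FOCS 2021.

[2] K. Balodis, S. Ben-David, M. Göös, S. Jain and R. Kothari, Unambiguous DNFs and Alon–Saks–Seymour, Proc. FOCS 2021; arXiv:2102.08348.

[3] A. Berry, J.-P. Bordat, P. Heggernes, G. Simonet and Y. Villanger, A wide-range algorithm for minimal triangulation from an arbitrary ordering, J. Algorithms 58 (2006).

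[4] J. Czyżewska, T. Masařík, M. Pilipczuk, A. Reinald and P. Rzążewski, Induced Erdős–Pósa property for long holes, long thetas, and beyond, arXiv:2607.07697, 2026.

[5] J. Gajarský, L. Jaffke, P. T. Lima, J. Novotná, M. Pilipczuk, P. Rzążewski and U. S. Souza, Taming graphs with no large creatures and skinny ladders, arXiv:2205.01191, 2022.

[6] P. Gartland and D. Lokshtanov, Dominated minimal separators are tame (nearly all others are feral), arXiv:2007.08761, 2020.

[7] P. Gartland and D. Lokshtanov, Independent set on $P_k$-free graphs in quasi-polynomial time, Proc. FOCS 2020.

[8] A. Gyárfás, Problems from the world surrounding perfect graphs, Zastosowania Matematyki 19 (1987).

[9] D. Koller and N. Friedman, *Probabilistic Graphical Models*, MIT Press, 2009, Section 4.5.

[10] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer, Independence properties of directed Markov fields, Networks 20 (1990).

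[11] C. Pabbaraju, Optimal unambiguous DNFs and Alon–Saks–Seymour, arXiv:2608.02533, 2026.

[12] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.

[13] S. Ur and A. Paz, The representation power of probabilistic knowledge by undirected graphs and directed acyclic graphs: a comparison, Technical Report 678, Technion, 1991.

[14] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991).
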